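\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\def\cA{{\cal A}}
\def\cB{{\cal B}}
\def\cE{{\cal E}}
\def\cN{{\cal N}}
\def\cV{{\cal V}}
\def\cZ{{\cal Z}}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\rd{{\rm d}}
\def\Aut{{\rm Aut}}

\begin{document}
\title{A Sharp Transition in the Spectral Tails of Modular Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the limiting spectral density of two fully connected Gaussian modules of equal size and equal coupling strength, joined by sparse random links of modulus one with average coordination $c$. Erg\"un and K\"uhn observed that finite cross-connectivity replaces sharp band edges by tails. We determine how far this picture extends. There is a critical connectivity $c_*$, with $1/7<c_*<1/2$, which does not depend on the intra-module coupling. For $c<c_*$ the density is continuous and has the whole real line as its support, yet it vanishes outside a dense union of infinitely many bands of finite total length. For $c>c_*$ it is positive and analytic at every sufficiently large energy, and at every energy if the intra-module coupling is strong or if $c>1$. The number $c_*$ is the point at which the square roots of the masses of the $\delta$-peaks in the spectrum of a Poissonian random graph cease to be summable.
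\end{abstract}

\section{Introduction}

Many networks consist of densely connected groups with few links between the groups. Their spectra combine two rather different parts of random matrix theory.

For dense matrices with a block-structured variance profile, Ajanki, Erd\H os and Kr\"uger \cite{AEK} showed under mild positivity assumptions that the spectral density is positive on finitely many intervals, which end in square-root edges or cubic-root cusps. For a sparse Poissonian random graph of mean degree $c$, the limiting spectral measure $\mu_c$ \cite{BL} has an atom at each eigenvalue of a finite tree, and these atoms are dense \cite{Gol,Salez}. It has a continuous part exactly when $c>1$ \cite{BSV}, and an absolutely continuous part when $c$ is large \cite{AB}. The density of states near atoms in a related model has recently been studied in \cite{KP}.

Erg\"un and K\"uhn \cite{EK} introduced a model that has both ingredients: Gaussian modules with finitely many cross-connections per node. They derived self-consistency equations for an arbitrary distribution of the cross-couplings and solved them numerically for Gaussian ones. They found that the sharp edges of the dense theory disappear and that extended tails take their place. Limiting spectra of other mixtures of dense and sparse matrices were later constructed in \cite{Male,Jung}. Biane \cite{Biane} gave a general criterion for the positivity of a free convolution with a semicircle. We are not aware of work that decides this criterion for $\mu_c$.

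In the present paper we consider two statistically identical modules with cross-couplings of modulus one. This covers unweighted links as well as the bimodal couplings used, e.g., in \cite{KvM}. We shall find that the tails undergo a transition at
\[
c_*=\sup\Big\{c\in(0,1]:\ \sum_\theta\sqrt{\mu_c(\{\theta\})}<\infty\Big\}\ \in\ \Big(\frac17,\frac12\Big).
\]
Below $c_*$ the set on which the density is positive is dense but has finite Lebesgue measure, however strong the Gaussian couplings are. So no pointwise law for the tails, exponential or otherwise, can be valid for all coupling distributions in the model of \cite{EK}. Above $c_*$ the density has no zeros outside a bounded interval. The transition takes place well below the percolation threshold of the cross-connections.

The first assertion follows quickly from Biane's criterion. Most of the work goes into the second. Divergence of the series says only that trees have many distinct eigenvalues, and gives no information on where they lie. We have to deduce that \emph{every} large real number is approximated by tree eigenvalues at the rate that this count suggests, with no loss in the exponent. We do so by turning closed-walk counts of trees into the digits of a number system.

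Sec.~2 introduces the model, expresses its spectral density in terms of trees and bounds $c_*$. Sec.~3 contains the construction for $c>c_*$. The main theorem is stated and deduced in Sec.~4, and Sec.~5 gives a summary and the remaining questions.

\section{Two Modules with Unit Cross-Connections}

Fix $c,J>0$ and consider the symmetric $2N\times2N$ matrix
\begin{equation}\label{model}
H=\begin{pmatrix}M^{(1)}&V\\ V^t&M^{(2)}\end{pmatrix}.
\end{equation}
The entries $M^{(1)}_{ij},M^{(2)}_{ij}$, $i\le j$, are centred Gaussians of variance $J^2/N$. The $V_{ij}$ are identically distributed, with $|V_{ij}|=1$ with probability $c/N$ and $V_{ij}=0$ otherwise. All these variables are independent.

\subsection{The Spectral Density}

For a rooted tree $T$, let $\mu_T$ be the spectral measure of its adjacency operator at the root, and put
\[
g_T(z)=\int\frac{\rd\mu_T(x)}{z-x},\qquad m_j(T)=\int x^{2j}\,\rd\mu_T(x).
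\]
The integer $m_j(T)$ counts closed walks of length $2j$ from the root. If the degrees are bounded, then $g_T(z)=\sum_{j\ge0}m_j(T)z^{-2j-1}$ for large $z$.

The adjacency operator of the Galton--Watson tree with Poisson$(c)$ offspring is almost surely essentially self-adjoint \cite{BLS}, and $\mu_c=\E\mu_T$ is the average over this tree. The measure $\mu_c$ is symmetric and has variance $c$.

\begin{lemma}\label{limit}
The mean eigenvalue distribution of $H$ converges weakly to the free convolution $\mu_c\boxplus\sigma_J$, where $\sigma_J$ is the semicircle law of variance $J^2$.
\end{lemma}

\begin{proof}
The argument is standard, cf.\ \cite{Shl}. Write $H=W+A$ with $W$ the Gaussian part, and let $\Pi_1,\Pi_2$ project onto the modules. Obtain $A_D$ from $A$ by deleting all links at vertices of degree greater than $D$. Then $\|A_D\|\le D$, and $\limsup_N N^{-1}\E\,{\rm rank}(A-A_D)\to0$ as $D\to\infty$.

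Seen from either module, the graph of cross-connections converges locally in probability to the Poisson$(c)$ tree, and signs do not affect closed walks on a tree. Hence $N^{-1}{\rm Tr}\,\Pi_aA_D^k$ converges in probability, for both $a=1,2$, to the $k$-th moment of the mean spectral measure $\mu_{c,D}$ of the truncated tree.

In the Wick expansion of a mixed moment of $W$ and $A_D$, only non-crossing pairings survive as $N\to\infty$. They are evaluated from the inside out by replacing $WXW$ with $J^2\sum_aN^{-1}{\rm Tr}(\Pi_aX)\Pi_a$. By the previous paragraph, at each stage this agrees asymptotically with the scalar $J^2(2N)^{-1}{\rm Tr}X$. That is the rule for a free semicircular variable, so $W+A_D$ has the limit $\mu_{c,D}\boxplus\sigma_J$. Finally $\mu_{c,D}\to\mu_c$ by strong resolvent convergence. The rank inequality and the weak continuity of $\boxplus$ \cite{BV} finish the proof.
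\end{proof}

Define
\[
I(u)=\int\frac{\rd\mu_c(x)}{(u-x)^2}\in(0,\infty],\qquad \cZ=\{u\in\R:\ I(u)\le J^{-2}\}.
\]
Biane's theorem \cite{Biane} (see also \cite[Sec.~2.2]{CDFF}) states the following. The measure $\mu_c\boxplus\sigma_J$ has a continuous density $\rho$, which is real analytic wherever it is positive. There is a homeomorphism $\Psi$ of $\R$ such that
\begin{equation}\label{biane}
\{\rho=0\}=\Psi(\cZ),\qquad \Psi(u)=u+J^2\int\frac{\rd\mu_c(x)}{u-x}\quad(u\in\cZ).
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{lip}
|\Psi(u)-u|\le J,\qquad|\Psi(u)-\Psi(u')|\le2|u-u'|\qquad(u,u'\in\cZ).
\end{equation}

\subsection{Finite Trees: Weights and Recursions}

Unless stated otherwise, trees will be finite, rooted and ordered, i.e.\ the children of each vertex are numbered. A forest is a finite sequence of trees. Put $t=ce^{-c}$, and define the weight of a tree or forest by
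\[
w(T)=\prod_{v\in T}\frac{t}{d_v!},
\]
where $d_v$ is the number of children of $v$. The weight of a set is the sum of the weights of its members. The Poisson$(c)$ tree equals $T$ with probability $w(T)/c$. The ordered versions of an unordered rooted tree with $n$ vertices have total weight $t^n/|\Aut\, T|$.

Let $\cE$ be the set of eigenvalues of finite trees. It contains $0$, it is dense in $\R$ \cite{Gol,Salez}, and each of its points is an atom of $\mu_c$. So $I=\infty$ on $\cE$. For real $u\notin\cE$, Jensen's inequality gives
\begin{equation}\label{jensen}
I(u)\ge c^{-1}\sum_Tw(T)\,g_T(u)^2.
\end{equation}

For a forest $F=(T_1,\dots,T_d)$ write $\Sigma_F=\sum_ig_{T_i}$. If $F$ is the forest below the root of $T$, then
\begin{equation}\label{rec}
g_T(z)=\frac1{z-\Sigma_F(z)}.
\end{equation}
If $\tilde T$ arises from $T$ by replacing $T_i$ with $\tilde T_i$, it follows that
\begin{equation}\label{diff}
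g_{\tilde T}-g_T=g_T\,g_{\tilde T}\,(g_{\tilde T_i}-g_{T_i}).
\end{equation}
We also note that
\begin{equation}\label{dense}
\{\Sigma_F(u):F\mbox{ a forest}\}\ \mbox{ is dense in $\R$, for every positive $u\notin\cE$.}
\end{equation}
Indeed a single vertex contributes $1/u>0$. A star with $d$ leaves, rooted at its centre, contributes $1/(u-d/u)$, which is negative and arbitrarily small for large $d$.

\subsection{The Critical Connectivity}

For $c\le1$ the Poisson tree is finite, so $c\mu_c=\sum_Tw(T)\mu_T$ is purely atomic. Set
\[
S(c)=\sum_{\theta\in\cE}\sqrt{\mu_c(\{\theta\})}.
\]
As $t$ increases with $c$ on $(0,1]$, the function $\sqrt c\,S(c)$ is non-decreasing. Thus $S(c)$ is finite for $c<c_*$ and infinite for $c_*<c\le1$.

\begin{prop}\label{bounds}
$1/7<c_*<1/2$.
\end{prop}

\begin{proof}
There are $O(2.956^n)$ unordered rooted trees with $n$ vertices \cite{Otter}. By Cayley's formula the sum of $1/|\Aut\,T|$ over them is $n^{n-1}/n!\le e^n$. Each $\mu_T$ has at most $n$ atoms. Two applications of the Cauchy--Schwarz inequality give
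\[
\sqrt c\,S(c)\le{\rm const}\sum_n\sqrt n\,(2.956\,et)^{n/2}.
\]
At $c=1/7$ we have $2.956\,et<0.996$. By continuity, $c_*>1/7$.

For the upper bound take a word $(d_1,\dots,d_k)\in\{0,1,2,3\}^k$ and a path $v_0,\dots,v_{k+2}$ rooted at $v_0$. Attach $15$ leaves to $v_0$, and $d_i$ leaves to $v_i$ for $1\le i\le k$. The ordered versions of this tree have total weight $(t^{18}/15!)\prod_it^{1+d_i}/d_i!$. Let $g_i$ be the Green function of the subtree at $v_i$.

For $z\ge4$ the four maps $x\mapsto1/(z-d/z-x)$, $0\le d\le3$, send $[1/z,3/(2z)]$ injectively onto disjoint subintervals. Hence $g_1(z)$ lies in this interval and determines the word. From $-g_i'=g_i^2(1+d_i/z^2-g_{i+1}')$, with $d_{k+1}=0$, we get $0\le-g_1'\le1$ by induction. The function $1/g_0=z-15/z-g_1(z)$ has a zero $\theta\in[4,5]$, and $\theta$ determines $g_1(\theta)$ and so the word. The corresponding atom has mass $(1+15/\theta^2-g_1'(\theta))^{-1}\ge1/3$. Therefore, for every $k$,
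\[
S(c)\ge{\rm const}\,\Big(\sum_{d=0}^3\frac{t^{(1+d)/2}}{\sqrt{d!}}\Big)^k.
\]
At $c=1/2$ we have $\sqrt t>0.55$, and the bracket exceeds $1.007$. By continuity, $c_*<1/2$.
\end{proof}

\section{Resonances above the Critical Connectivity}

The aim of this section is the following statement, which concerns the sparse graph alone.

\begin{prop}\label{main}
If $c>c_*$, there is $u_0(c)<\infty$ such that $I(u)=\infty$ whenever $|u|\ge u_0(c)$. If $c>1$, one can take $u_0(c)=0$.
\end{prop}

Until Sec.~\ref{perc} we fix $c_*<c\le1$. In view of (\ref{jensen}) and (\ref{rec}), we look for sets of forests with $|\Sigma_F(u)-u|\le\epsilon$ whose weight is much larger than $\epsilon^2$.

For large $u$, the integers $m_j(T)$ act as the digits of $g_T(u)$ in base $u^2$. We first find $\cN$ digit strings, each of weight much larger than $\cN^{-2}$. The available digits may be irregularly spaced, so we next choose multipliers that make their linear combinations fill an interval of integers. We then realise these combinations by forests.

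\subsection{From Eigenvalues to Digits}

\begin{lemma}\label{alphabet}
There is $\kappa\in(0,1]$, depending only on $c$, with the following property. For every $\eta>0$ there are positive integers $\ell,n_1,\dots,n_\ell$ and a finite non-empty set $\cA$ of trees such that, with $\cN=n_1\cdots n_\ell$:
\begin{itemize}
\item[(a)] for each $T\in\cA$ and $j\le\ell$, the moment $m_j$ takes exactly $n_j$ values on those members of $\cA$ that share $m_1,\dots,m_{j-1}$ with $T$;
\item[(b)] for each $T\in\cA$, the set of members of $\cA$ that share $m_1,\dots,m_\ell$ with $T$, called the class of $T$, has weight at least $\cN^{-2+\kappa}$;
\item[(c)] $\ell\le\eta\log\cN$.
\end{itemize}
\end{lemma}

Different trees often have the same spectrum \cite{Schwenk}, so we have to show that distinctness survives when trees are joined. This will follow from positivity of spectral measures.

\begin{proof}
\emph{Step 1: heavy atoms.} Let $a_n(\theta)$ be the weight of the set of trees with $n$ vertices and $\mu_T(\{\theta\})\ge1/n$. For an unrooted tree $U$ with $n$ vertices and a function $f$ of unordered rooted trees, the sum of $w(T)f(T)$ over the rooted ordered versions of $U$ is $t^n|\Aut\,U|^{-1}\sum_{o\in U}f(U,o)$. Now $\sum_o\mu_{(U,o)}(\{\theta\})$ is the multiplicity of $\theta$ in $U$. It is at most $n$, and if it is non-zero then some term is at least $1/n$. Hence
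\[
\sum_{|T|=n}w(T)\mu_T(\{\theta\})\le n\,a_n(\theta).
\]
Choose $c'\in(c_*,c)$ and put $t'=c'e^{-c'}<t$. Since $S(c')=\infty$, the series $\sum_n\sqrt n\,(t'/t)^{n/2}\sum_\theta\sqrt{a_n(\theta)}$ diverges. So there is $\gamma=\gamma(c)>0$ such that
\begin{equation}\label{growth}
\sum_\theta\sqrt{a_n(\theta)}\ge e^{3\gamma n}
\end{equation}
for infinitely many $n$. Take such an $n$, large in terms of $c$ and $\eta$.

One of the ranges $|\theta|\ge3$ and $|\theta|<3$ carries at least half of the sum (\ref{growth}). Put $D=0$ in the first case and $D=18$ in the second. Then $|\theta-D/\theta|\ge3$ for all non-zero $\theta$ in the chosen range.

Form a random set $\Theta$ by selecting each $\theta$ in this range with $a_n(\theta)>0$ independently with probability $1/(2n)$. For $\theta\in\Theta$, let $\cB_\theta$ consist of the trees counted by $a_n(\theta)$ for which $\mu_T$ has no other atom in $\Theta$, and let $b(\theta)=w(\cB_\theta)$. Given $\theta\in\Theta$, the mean of $b(\theta)$ is at least $a_n(\theta)/2$. Since $\sqrt{b(\theta)}\ge b(\theta)/\sqrt{a_n(\theta)}$, we can fix $\Theta$ with
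\begin{equation}\label{labels}
\sum_{\theta\in\Theta}\sqrt{b(\theta)}\ge\frac{e^{3\gamma n}}{8n}.
\end{equation}
Discard those $\theta$ for which $\cB_\theta$ is empty. We call $\theta$ the label of the trees in $\cB_\theta$, and put $\cB=\bigcup_\theta\cB_\theta$.

\emph{Step 2: chains.} Let $m=\lceil\log_2n\rceil+1$. A link carrying $T\in\cB$ starts at a vertex with two children, the root of $T$ and the first vertex of a path $s_1,\dots,s_m$. Each $s_j$ has $D$ leaves and then one further child. This child is $s_{j+1}$ if $j<m$, and is the start of the next link if $j=m$. The link contributes a factor $\beta w(T)$ to the weight, where
\[
\beta=\frac t2\Big(\frac{t^{D+1}}{(D+1)!}\Big)^m\ge n^{-{\rm const}(c)}.
\]

In an infinite chain of links, let $\nu$ be the spectral measure of the subtree at the vertex $s_1$ of the first link. We claim that $\nu(\{\theta\})\le n^{-2}$ for $\theta\in\Theta$. If this mass is positive, it equals $\|\psi\|^{-2}$ for an eigenvector $\psi$ with $\psi(s_1)=1$. Then $\theta\ne0$; for $D=18$ this follows from the eigenvalue equation at a leaf. Moreover
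\[
\psi(s_{j+1})=(\theta-D/\theta)\psi(s_j)-\psi(s_{j-1}),\qquad\psi(s_0):=0.
\]
So $|\psi(s_m)|\ge2^{m-1}\ge n$, which proves the claim.

Suppose two infinite chains, with first trees $T$ and $T'$, have the same moments. By (\ref{rec}), $\mu_T+\nu=\mu_{T'}+\nu'$. At the label of $T$ the left side has mass at least $1/n$. If $T'$ had a different label, the right side would have mass at most $n^{-2}$ there. So the labels agree.

Each moment depends on finitely many links, and $\cB$ is finite. By compactness of $\cB^{\mathbb N}\times\cB^{\mathbb N}$ there is a $j_0$ such that any two infinite chains with different first labels differ in one of $m_1,\dots,m_{j_0}$.

\emph{Step 3: many moment vectors.} Let $k$ be large in terms of all previous choices. Consider the finite chains made of $k$ links carrying arbitrary trees of $\cB$, then $j_0$ links carrying one fixed tree of $\cB$, and then a leaf. Put $\ell=k(m+1)+j_0$. For ${\bf v}\in\mathbb Z^\ell$, let $W({\bf v})$ be the weight of the set of these chains with $(m_1,\dots,m_\ell)={\bf v}$.

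For each $i\le k$ and $\theta\in\Theta$, choose independently a representative $T_{i,\theta}\in\cB_\theta$, with probabilities $w(T)/b(\theta)$. Given these choices, each word in $\Theta^k$ defines a chain. Distinct words give distinct vectors ${\bf v}$. Indeed, if they first differ in position $i$, then the subtrees starting at link $i$ differ in a moment of index at most $j_0$. The earlier links are identical, and by (\ref{diff}) each edge towards the root raises the index of the first differing moment by exactly one.

Assign to the vector of the word $(\theta_1,\dots,\theta_k)$ the mass $\widehat W({\bf v})=C_0\prod_i\beta b(\theta_i)$, and mass zero to all other vectors. Here $C_0$ is the weight of the fixed end of the chain, which does not depend on $k$. Then $W=\E\widehat W$. Concavity of the square root and (\ref{labels}) give
\begin{equation}\label{renyi}
\sum_{\bf v}\sqrt{W({\bf v})}\ \ge\ \E\sum_{\bf v}\sqrt{\widehat W({\bf v})}\ \ge\ \sqrt{C_0}\,\Big(\frac{\sqrt\beta\,e^{3\gamma n}}{8n}\Big)^k\ \ge\ e^{2\gamma nk}.
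\end{equation}

\emph{Step 4: uniform branching.} The chains all have the same size, at most $2nk$, so at most $16^{nk}$ vectors occur. Also $W\le c\le1$. Vectors with $W<16^{-2nk}$ contribute at most $1$ to (\ref{renyi}). Sorting the others into $O(nk)$ dyadic ranges, we find $p\le1$ and a set $\cV$ of vectors with
\[
W\ge p\ \mbox{ on }\cV,\qquad|\cV|\sqrt p\ge e^{3\gamma nk/2}.
\]

We prune $\cV$ successively for $j=\ell,\dots,1$, by a pigeonhole argument familiar from \cite{Bourgain}. At stage $j$, all remaining prefixes of length $j$ have equally many completions. A prefix of length $j-1$ has type $e$ if its number of extensions by one entry lies in $[2^e,2^{e+1})$. As $\sum_{e\ge0}(e+2)^{-2}<1$, some type $e_j$ accounts for a fraction at least $(e_j+2)^{-2}$ of the remaining vectors. Keep only the prefixes of this type, and exactly $n_j=2^{e_j}$ extensions of each.

At the end $\cN=\prod_jn_j\le16^{nk}$ vectors remain, so $\sum_je_j\le4nk$. By the inequality of the means,
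\[
\frac{|\cV|}{\cN}\le\prod_j2(e_j+2)^2\le\Big[2\Big(2+\frac{4nk}\ell\Big)^2\Big]^\ell\le e^{\gamma nk/2}.
\]
The last step holds because $\ell/(nk)\le2(m+1)/n$ is small. Thus $\cN\sqrt p\ge e^{\gamma nk}$.

Let $\cA$ be the set of chains whose vector remains. Property (a) holds by construction. Property (b) holds with $\kappa=\min(1,2\gamma/\log16)$, since $p\ge\cN^{-2}e^{2\gamma nk}$. Finally $\log\cN\ge\gamma nk$, so $\ell/\log\cN\le2(m+1)/(\gamma n)\le\eta$.
\end{proof}

\subsection{A Number System with Arbitrary Digit Sets}

The values available for $m_j$ depend on the earlier moments. We therefore need multipliers that work for all digit sets at once. The use of random subset sums in the proof goes back to Erd\H os and R\'enyi \cite{ER}.

\begin{lemma}\label{digits}
Fix an integer $\Lambda\ge1$ and $\eta>0$. For every sufficiently large prime $P$ and every positive integer $Q\le\log P$, there are positive integers $\alpha_1,\dots,\alpha_Q$ and $\alpha'_1,\dots,\alpha'_{Q'}$ with the following property. If $B_1,\dots,B_Q\subset\mathbb Z\cap[-\Lambda,\Lambda]$ satisfy $\prod_i|B_i|\ge P$, then every integer $y$ with $|y|\le P$ can be written as
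\[
y=\sum_{i\le Q}\alpha_ib_i+\sum_{i\le Q'}\alpha'_ix_i,
\]
with $b_i\in B_i$ and integers $x_i\ge-1$ such that $\sum_{i\le Q'}(x_i+2)^2\le\eta\log P$.
\end{lemma}

\begin{proof}
The number of choices of $(B_1,\dots,B_Q,y)$ is at most $P^C$, where $C$ depends only on $\Lambda$. Choose an integer $R\ge2$, and then $\sigma\in(0,1)$, such that
\begin{equation}\label{Rs}
\frac{8(3C+4)}{\log R}\le\frac\eta3,\qquad\frac{2\sigma(R+1)^2}{\log R}\le\frac\eta3.
\end{equation}
Put $q=\lceil3(C+1)/\sigma\rceil$, so that $q\sigma\le3C+4$.

Take the $\alpha_i$ independent and uniform in $\{1,\dots,P\}$. Define subsets of $\mathbb Z/P\mathbb Z$ by $U_0=\{0\}$ and $U_i=U_{i-1}+\alpha_iB_i$. Call step $i$ bad if
\[
|U_{i-1}|<P^{1-\sigma}\quad\mbox{and}\quad|U_i|<(1-P^{-\sigma/2})|B_i||U_{i-1}|.
\]
Given the past, the translates $U_{i-1}+\alpha_ib$ and $U_{i-1}+\alpha_ib'$ with $b\ne b'$ share $|U_{i-1}|^2/P$ points on average. By inclusion--exclusion and Markov's inequality, step $i$ is bad with conditional probability at most $(2\Lambda+1)P^{-\sigma/2}$. The probability of $q$ or more bad steps is thus at most
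\[
\big(Q(2\Lambda+1)P^{-\sigma/2}\big)^q\le P^{-q\sigma/3}<P^{-C}.
\]
So we can fix the $\alpha_i$ such that every choice of digit sets has fewer than $q$ bad steps. Then always $|U_Q|\ge P^{1-\sigma}$. Otherwise all $U_i$ would be smaller than $P^{1-\sigma}$, and we would get $|U_Q|\ge(1-P^{-\sigma/2})^Q(2\Lambda+1)^{-q}P\ge P^{1-\sigma}$ after all.

Next put $r=\lceil2\sigma\log P/\log R\rceil$. For independent uniform $\beta_0,\dots,\beta_r\in\{1,\dots,P\}$, the $R^r\ge P^{2\sigma}$ residues
\[
\beta_0+\beta_1x_1+\dots+\beta_rx_r,\qquad0\le x_i<R,
\]
are uniform and pairwise independent. By Chebyshev's inequality they all miss $y-U_Q$ with probability at most $P^{-\sigma}$. Since $q\sigma>C$, we can fix $q$ such families so that, for every $(B_1,\dots,B_Q,y)$, one of them meets $y-U_Q$.

Include their $q(r+1)$ numbers among the $\alpha'_i$. Using the successful family, and coefficient zero in the others, we represent $y$ up to a multiple $sP$ with $|s|\le1+Q\Lambda+(r+1)R\le(\log P)^2$. Include also the numbers $2^iP$ with $1\le2^i\le(\log P)^2$. They represent $sP$ with coefficients in $\{-1,0,1\}$. Altogether
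\[
\sum_i(x_i+2)^2\le4q(r+1)+(r+1)(R+1)^2+O(\log\log P),
\]
which is at most $\eta\log P$ for large $P$, by (\ref{Rs}).
\end{proof}

\subsection{Forests with a Prescribed Green Function}

\begin{lemma}\label{forests}
For every sufficiently large $u\notin\cE$ there are an integer $K$ and numbers $|y_0|\le u/4$, $0<\epsilon_0\le1$ and $0<\Delta\le e^{-u}$ with the following property. Whenever $|y-y_0|\le\epsilon_0$, the forests $F$ that consist of $K$ trees and satisfy $|\Sigma_F(u)-y|\le\epsilon_0\Delta$ have total weight at least $(K+1)!\,\Delta^{2-\kappa/3}$.
\end{lemma}

\begin{proof}
\emph{Constants.} Take $\eta\in(0,1/2)$ small in terms of $c$, and let $\cA,\ell,\cN$ be given by Lemma~\ref{alphabet}. Let $\Lambda$ bound $m_1,\dots,m_\ell$ on $\cA$. Take a large integer $Q_0$ and a prime $P\in[\cN^{Q_0}/2,\cN^{Q_0}]$, and put $Q=\ell Q_0$. By (c), $Q\le2\eta\log P$. Take multipliers from Lemma~\ref{digits}. Its last inequality implies $Q'\le\eta\log P$.

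All these objects are now fixed, and $O(\cdot)$ and $o(\cdot)$ refer to $u\to\infty$. Put
\[
G=\Big\lceil\frac{2\log u}{\log P}\Big\rceil,\qquad\tau=u^{2/G}\in[2,P],\qquad L=\ell\lceil u^3\rceil,\qquad\xi=\frac1{u-2/u}.
\]

\emph{The initial forest.} The forest consists of $K=G(Q+Q')$ trees, which we call spines. They form groups $a=0,\dots,G-1$. Each group has one main spine for each $\alpha_i$ and one auxiliary spine for each $\alpha'_i$.

Consider the spine with multiplier $\alpha$ in group $a$. Its root has $d$ leaves, where $d=O(u^2)$ is an integer nearest to $u(u+\alpha^{-1/2}\tau^{a/2})$. It has one further child, which starts a path $v_1,\dots,v_L$. Each $v_i$ has one child off the path, its first child, and the subtree there is the \emph{pendant} at position $i$.

In an auxiliary spine every pendant is initially a star with one leaf. Each main spine is given a residue modulo $\ell$, each residue being used $Q_0$ times in each group. The positions in that residue class are called active and carry arbitrary members of $\cA$. The other positions carry a single vertex.

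\emph{Effect of changing a pendant.} All pendants used below belong to a finite set that does not depend on $u$. Their Green functions at $u$ are therefore $u^{-1}+O(u^{-3})$. By (\ref{rec}) and backward induction, the same holds uniformly for the subtrees at the $v_i$. A second use of (\ref{rec}) shows that the subtree at $v_i$ has Green function $\xi(1+O(u^{-4}))$ for $i<L$, and $\xi(1+O(u^{-2}))$ for $i=L$. By the choice of $d$, the whole spine has Green function
\[
-(\alpha\tau^{-a})^{1/2}\big(1+O(1/u)\big).
\]
In particular the initial value $y_0$ of $\Sigma_F(u)$ is $O(1)$.

Suppose the pendant $T$ at position $i$ is replaced by a pendant $\tilde T$ with the same $m_1,\dots,m_{j-1}$, where $j\le\ell$. Put $b=m_j(\tilde T)-m_j(T)$. Then $g_{\tilde T}(u)-g_T(u)=u^{-2j-1}(b+O(u^{-2}))$. Apply (\ref{diff}) at $v_i,\dots,v_1$ and at the root of the spine. Since $Lu^{-4}=O(1/u)$, the value $\Sigma_F(u)$ changes by
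\begin{equation}\label{change}
\epsilon_{i+j,a}\big(\alpha b+O(1/u)\big),\qquad\mbox{where }\ \epsilon_{h,a}=u^{-1}\xi^{2h}\tau^{-a}.
\end{equation}
The error is uniform in $i$, in $a$ and in the choice of all pendants.

\emph{Adjusting the digits.} We run through the pairs $(h,a)$ with $\ell+1\le h\le L+1$ and $0\le a<G$ in lexicographic order. Each $\epsilon_{h,a}$ is at least $1/P$ times its predecessor, because $\tau\le P$ and $\xi^2\tau^G\ge1$. Put $\epsilon_0=\epsilon_{\ell+1,0}$ and let $|y-y_0|\le\epsilon_0$. We modify the forest so that after step $(h,a)$
\begin{equation}\label{inv}
|y-\Sigma_F(u)|\le\epsilon_{h,a}.
\end{equation}

Before this step the error is at most $P\epsilon_{h,a}$. Let $y'$ be an integer nearest to $(y-\Sigma_F(u))/\epsilon_{h,a}$, so that $|y'|\le P$. In each main spine of group $a$ there is exactly one $j\in\{1,\dots,\ell\}$ for which position $h-j$ is active. If $T$ is the current pendant there, let
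\[
B=\{m_j(\tilde T)-m_j(T):\ \tilde T\in\cA\mbox{ shares }m_1,\dots,m_{j-1}\mbox{ with }T\}.
\]
By (a), $|B|=n_j$. Each $j$ occurs for $Q_0$ spines of the group, so the product of these cardinalities is $\cN^{Q_0}\ge P$.

Represent $y'$ by Lemma~\ref{digits}. In each main spine of the group, replace $T$ by a tree $\tilde T$ that realises the required digit. In the auxiliary spine with coefficient $x$, replace the star at position $h-1$, which has not been touched before, by a star with $1+x$ leaves. This changes its $m_1$ by $x$. By (\ref{change}) the total change of $\Sigma_F(u)$ is $\epsilon_{h,a}(y'+O(1/u))$, which gives (\ref{inv}).

After the last step the error is at most $\epsilon_0\Delta$, where
\[
\Delta=\xi^{2(L-\ell)},\qquad\log(1/\Delta)=(2+o(1))L\log u=(1+o(1))GL\log P.
\]

\emph{The weight.} Each active position is treated at least once. When it is treated for the last time, we let $\tilde T$ range over a whole class and continue the procedure separately for each choice. Different choices lead to different final forests. There are $GQ_0L$ active positions. By (b), the product of the weights of the active pendants, summed over all outcomes, is at least
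\[
\cN^{(-2+\kappa)GQ_0L}\ge\big(P^{-2+\kappa}/4\big)^{GL}.
\]

The remaining factors are bounded uniformly over the outcomes. The $K=O(\log u)$ roots and their leaves contribute $\exp(-O(u^2\log^2u))$. Each position of a main spine contributes at least $t^2/2$. A position of an auxiliary spine with a star of $1+x$ leaves contributes at least
\[
\frac t2\,\frac{t^{2+x}}{(1+x)!}\ge e^{-C_1(x+2)^2},
\]
where $C_1$ depends only on $c$. For a given group and position, the sum of $(x+2)^2$ over the auxiliary spines is at most $4\eta\log P$. This includes the untouched positions, where the sum is $4Q'$. As $Q\le2\eta\log P$, each group and position contributes at least $P^{-C_2\eta}$, with $C_2$ depending only on $c$.

We may assume that $\eta$ and then $P$ were chosen with $C_2\eta\le\kappa/4$ and $P^{\kappa/4}\ge4$. The total weight is then at least
\[
e^{-O(u^2\log^2u)}P^{-(2-\kappa/2)GL}=\Delta^{2-\kappa/2+o(1)}.
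\]
Since $(K+1)!=\Delta^{-o(1)}$, the lemma follows.
\end{proof}

\subsection{Iteration to Arbitrary Precision}

We now prove Proposition~\ref{main} for $c_*<c\le1$. By symmetry it suffices to treat large positive $u\notin\cE$. We use an interval-covering argument of the kind known from sums of Cantor sets \cite{Hall}.

The map $\phi(x)=1/(u-x)$ sends $[-u/2,u/2]$ into $[0,2/u]$, and $(2u)^{-2}\le\phi'\le(2/u)^2$ there. Let $m$ be the largest integer with $(2u)^{-2m}\ge\Delta$, and let $\Phi$ be the $m$-fold iterate of $\phi$. Then
\[
\Delta\le\Phi'\le\delta:=(2/u)^{2m}.
\]
Because $\Delta\le e^{-u}$, we have $\delta=\Delta^{1+o(1)}$ and $t^m=\Delta^{o(1)}$. So for large $u$
\begin{equation}\label{gain}
\omega:=t^m\Delta^{2-\kappa/3}>\delta^2.
\end{equation}
Fix such a $u$. Let $x_0\in[-u/2,u/2]$ solve $x_0=y_0+\Phi(x_0)$, and put $X=[x_0-\epsilon_0,x_0+\epsilon_0]\subset[-u/2,u/2]$.

We claim that for each $x\in X$ and each integer $s\ge0$, the forests of at most $K+1$ trees with
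\begin{equation}\label{claim}
|\Sigma_F(u)|\le u/2,\qquad|\Sigma_F(u)-x|\le u\delta^s
\end{equation}
have total weight at least $\omega^s$. For $s=0$ take the empty forest.

For the inductive step, apply Lemma~\ref{forests} with $y=x-\Phi(x_0)$. For each resulting forest $F$, the number $x-\Sigma_F(u)$ lies within $\epsilon_0\Delta$ of $\Phi(x_0)$. It therefore equals $\Phi(x')$ for some $x'\in X$. Take any $F'$ as in the claim for $x'$ and $s$. Append to $F$ a path of $m$ vertices with $F'$ below its last vertex. This new tree has Green function $\Phi(\Sigma_{F'}(u))$ and weight at least $t^mw(F')/(K+1)!$. The enlarged forest satisfies (\ref{claim}) for $x$ and $s+1$, and it determines the pair $(F,F')$. Summing over $F'$ and then over $F$ proves the claim.

By (\ref{dense}) there is a forest $F_0$ with $x:=u-\Sigma_{F_0}(u)\in X$. Place $F_0$, followed by a forest from the claim, below a new root. The resulting trees have $|g_T(u)|\ge u^{-1}\delta^{-s}$. By (\ref{jensen}),
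\[
I(u)\ge{\rm const}(u,c)\,(\omega/\delta^2)^s\qquad\mbox{for all }s.
\]
Hence $I(u)=\infty$ by (\ref{gain}).\qed

\subsection{The Percolating Case}\label{perc}

For $c>1$ we use infinite trees, together with the following consequence of Li's theorem \cite[Theorem 1.5]{Li}. Suppose a probability measure on ${\rm SL}_2(\R)$ has $\E\|\cdot\|^\epsilon<\infty$ for some $\epsilon>0$, and its support generates a Zariski dense subgroup. Let $\nu$ be its stationary measure on $\R\cup\{\infty\}$. Then there is $\epsilon_1>0$ such that, for each smooth compactly supported $\chi:\R\to[0,1]$, the Fourier transform of $\chi\nu$ at $\zeta$ is $O(|\zeta|^{-\epsilon_1})$.

Suppose $I(u)<\infty$. Then $u\notin\cE$, and we may take $u>0$. For the Poisson tree $T$, the integral $\int(u-x)^{-2}\rd\mu_T(x)$ is almost surely finite. So $g_T(u+i0)$ exists and is real, its second moment is at most $I(u)$, and the recursion (\ref{rec}) remains valid at $z=u$.

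Let $\nu$ be the law of $g_T(u)$ given that $T$ is infinite. On this event, the first infinite subtree below the root has a Green function with law $\nu$. It is independent of the sum $Y$ of the Green functions of the other subtrees. Thus $\nu$ is stationary for the random M\"obius map
\[
f_Y(x)=\frac1{u-Y-x},\qquad\mbox{with matrix }\begin{pmatrix}0&1\\-1&u-Y\end{pmatrix}.
\]
The variable $Y$ has a finite second moment, and takes each of the values $0$ and $1/u$ with positive probability. The group generated therefore contains the translation $f_0^{-1}f_{1/u}$ by $1/u$, and also its conjugate by $f_0$, which fixes $0$. Two non-trivial unipotent elements with different fixed points generate a Zariski dense subgroup, so Li's theorem applies.

Choose $\chi$ with $\chi\nu\ne0$. For large $k$ the convolution power $(\chi\nu)^{*k}$ has an integrable Fourier transform, and hence a continuous density. So $\nu^{*k}$ dominates a positive multiple of Lebesgue measure on some open interval $X$. By (\ref{dense}) choose $F_0$ with $u-\Sigma_{F_0}(u)\in X$. With positive probability the subtrees below the root are $F_0$ followed by $k$ infinite trees. Therefore
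\[
I(u)\ge\E\,g_T(u)^2\ge{\rm const}\int_X\frac{\rd x}{(u-\Sigma_{F_0}(u)-x)^2}=\infty.
\]
This contradiction completes the proof of Proposition~\ref{main}.\qed

\section{Results}

By a band we mean a connected component of the open set $\{\rho>0\}$.

\begin{theorem}\label{thm}
Let $c,J>0$, and let $\rho$ be the continuous limiting spectral density of the model (\ref{model}). The constant $c_*\in(1/7,1/2)$ has the following properties.
\begin{itemize}
\item[(i)] If $c<c_*$, the set $\{\rho>0\}$ is dense in $\R$ and has Lebesgue measure at most $8JS(c)<\infty$. In particular there are infinitely many bands, and $\rho$ vanishes on a closed nowhere dense set of infinite measure.
\item[(ii)] If $c>c_*$, there is $u_0(c)<\infty$ such that $\rho$ is positive and real analytic for $|\lambda|\ge u_0(c)+J$. If moreover $J^2>u_0(c)^2+c$, or if $c>1$, then $\rho$ is positive and real analytic on all of $\R$.
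\end{itemize}
\end{theorem}

The bounds on $c_*$ are Proposition~\ref{bounds}. We deduce the two parts in turn.

\subsection{Weakly Cross-Connected Systems}

Let $c<c_*$ and write $a_\theta=\mu_c(\{\theta\})$, so that $I(u)=\sum_\theta a_\theta/(u-\theta)^2$. The following estimate is classical in the theory of dense point spectra, cf.\ \cite{Howland}. The union $U$ of the intervals $|u-\theta|<J\sqrt{a_\theta}$ has measure at most $2JS(c)$, and
\[
\int_{\R\setminus U}I(u)\,\rd u\le\sum_\theta\frac{2a_\theta}{J\sqrt{a_\theta}}=\frac{2S(c)}J.
\]
By Markov's inequality the open set $\R\setminus\cZ$ has measure at most $4JS(c)$.

Its components are therefore bounded intervals with endpoints in $\cZ$. By (\ref{biane}) their images under $\Psi$ are the bands, and by (\ref{lip}) the lengths at most double. This gives the bound $8JS(c)$. The bands contain the dense set $\Psi(\cE)$, and finitely many bounded intervals cannot do so. This proves (i).

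\subsection{Systems above the Critical Connectivity}

For $c>c_*$, Proposition~\ref{main} shows that $|u|<u_0(c)$ for all $u\in\cZ$. By (\ref{biane}) and (\ref{lip}), every zero of $\rho$ satisfies $|\lambda|<u_0(c)+J$. If $c>1$, then $\cZ$ is empty. Jensen's inequality gives $I(u)\ge1/(u^2+c)$, so $\cZ$ is also empty if $J^2>u_0(c)^2+c$. Analyticity follows from Biane's theorem. This proves (ii).\qed

\section{Summary and Conclusions}

We have shown that two identical Gaussian modules with sparse links of modulus one have tails of two different kinds. Below $c_*$ the tails consist of infinitely many bands of finite total length. Above $c_*$ they are everywhere positive and analytic. The threshold is set by the number and the masses of distinct tree eigenvalues, and the intra-module coupling plays no role in it.

The transition cannot be seen in the examples evaluated in \cite{EK}. With Gaussian cross-couplings, the isolated links alone give the spectral measure of the sparse part a density that is bounded below on compact sets. The integral in Biane's criterion is then infinite everywhere, for every $c>0$.

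Some questions remain open. We have not treated the point $c=c_*$, nor modules with different coupling strengths. For $c_*<c\le1$ and small $J$, Theorem~\ref{thm} does not decide whether zeros remain in the window $|\lambda|<u_0(c)+J$. It would also be of interest to compute $c_*$ accurately, which requires better control of coincidences among tree eigenvalues.

\begin{thebibliography}{99}
\bibitem{AEK} O.~Ajanki, L.~Erd\H os and T.~Kr\"uger, Singularities of solutions to quadratic vector equations on the complex upper half-plane, \emph{Comm. Pure Appl. Math.} {\bf 70} (2017) 1672.
\bibitem{BL} C.~Bordenave and M.~Lelarge, Resolvent of large random graphs, \emph{Random Structures Algorithms} {\bf 37} (2010) 332.
\bibitem{Gol} O.~Golinelli, Statistics of delta peaks in the spectral density of large random trees, arXiv:cond-mat/0301437.
\bibitem{Salez} J.~Salez, Every totally real algebraic integer is a tree eigenvalue, \emph{J. Combin. Theory B} {\bf 111} (2015) 249.
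\bibitem{BSV} C.~Bordenave, A.~Sen and B.~Vir\'ag, Mean quantum percolation, \emph{J. Eur. Math. Soc.} {\bf 19} (2017) 3679.
\bibitem{AB} A.~Arras and C.~Bordenave, Existence of absolutely continuous spectrum for Galton--Watson random trees, \emph{Comm. Math. Phys.} {\bf 403} (2023) 495.
\bibitem{KP} A.~Knowles and S.~Polzer, Density of states of randomly sprinkled graphs, arXiv:2609.17348.
\bibitem{EK} G.~Erg\"un and R.~K\"uhn, Spectra of modular random graphs, arXiv:0908.3155.
\bibitem{Male} C.~Male, The limiting distributions of large heavy Wigner and arbitrary random matrices, \emph{J. Funct. Anal.} {\bf 272} (2017) 1.
\bibitem{Jung} P.~Jung, L\'evy--Khintchine random matrices and the Poisson weighted infinite skeleton tree, \emph{Trans. Amer. Math. Soc.} {\bf 370} (2018) 641.
\bibitem{Biane} P.~Biane, On the free convolution with a semi-circular distribution, \emph{Indiana Univ. Math. J.} {\bf 46} (1997) 705.
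\bibitem{KvM} R.~K\"uhn and J.~van Mourik, Spectra of modular and small-world matrices, arXiv:1012.0529.
\bibitem{BLS} C.~Bordenave, M.~Lelarge and J.~Salez, The rank of diluted random graphs, \emph{Ann. Probab.} {\bf 39} (2011) 1097.
\bibitem{Shl} D.~Shlyakhtenko, Random Gaussian band matrices and freeness with amalgamation, \emph{Int. Math. Res. Not.} (1996) 1013.
\bibitem{BV} H.~Bercovici and D.~Voiculescu, Free convolution of measures with unbounded support, \emph{Indiana Univ. Math. J.} {\bf 42} (1993) 733.
\bibitem{CDFF} M.~Capitaine, C.~Donati-Martin, D.~F\'eral and M.~F\'evrier, Free convolution with a semicircular distribution and eigenvalues of spiked deformations of Wigner matrices, arXiv:1006.3684.
\bibitem{Otter} R.~Otter, The number of trees, \emph{Ann. of Math.} {\bf 49} (1948) 583.
\bibitem{Schwenk} A.~J.~Schwenk, Almost all trees are cospectral, in \emph{New Directions in the Theory of Graphs} (Academic Press, 1973) 275.
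\bibitem{Bourgain} J.~Bourgain, The discretized sum-product and projection theorems, \emph{J. Anal. Math.} {\bf 112} (2010) 193.
\bibitem{ER} P.~Erd\H os and A.~R\'enyi, Probabilistic methods in group theory, \emph{J. Anal. Math.} {\bf 14} (1965) 127.
\bibitem{Hall} M.~Hall, On the sum and product of continued fractions, \emph{Ann. of Math.} {\bf 48} (1947) 966.
\bibitem{Li} J.~Li, Fourier decay, renewal theorem and spectral gaps for random walks on split semisimple Lie groups, \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} {\bf 55} (2022) 1613; arXiv:1811.06484.
\bibitem{Howland} J.~S.~Howland, Perturbation theory of dense point spectra, \emph{J. Funct. Anal.} {\bf 74} (1987) 52.
\end{thebibliography}
\end{document}
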